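# Popov's Extragradient Algorithm with Constraints: Stepsize 0.54/L in General, and Exact Ranges for Quadratic and Inverse Strongly Monotone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Popov's extragradient algorithm for $L$-smooth convex-concave minimax problems that have a saddle point, over arbitrary closed convex subsets of Hilbert spaces. We prove weak convergence for every stepsize $\tau<\sqrt{7/24}/L\approx0.54006/L$. For two classes we determine the best possible range. It is $\tau<1/(\sqrt3L)$ for quadratic objectives whose Hessian has norm at most $L$, bilinear games included. It is $\tau<2/(3L)$ when the saddle gradient is $\frac1L$-inverse strongly monotone.

*Key words and phrases.* Popov's algorithm, minimax, stepsize, projection, variational inequality, frequency-domain inequality.

## 1. Introduction

Let $C\subset H_1$ and $D\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $f$ be a differentiable convex-concave function. We study the problem

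$$\min_{x\in C}\max_{y\in D}f(x,y).\tag{1.1}$$

Put $H=H_1\times H_2$, $E=C\times D$ and $g=(\nabla_xf,-\nabla_yf)$. The operator $g$ is monotone, and $f$ is called $L$-smooth when $g$ is $L$-Lipschitz. The saddle points of $f$ form the solution set $E^*$ of the variational inequality

$$z^*\in E,\qquad\langle g(z^*),z-z^*\rangle\ge0\quad(z\in E).\tag{1.2}$$

We assume throughout only the following, so our results also apply to general monotone variational inequalities.

**(A)** $E$ is a nonempty closed convex subset of a real Hilbert space $H$, the map $g:E\to H$ is monotone and $L$-Lipschitz with $L>0$, and $E^*\ne\emptyset$.

### 1.1. Popov's extragradient algorithm

Starting from $z_0,w_0\in E$, Popov's algorithm [12] computes

$$z_{n+1}=P_E(z_n-\tau g(w_n)),\qquad w_{n+1}=P_E(z_{n+1}-\tau g(w_n)),\tag{1.3}$$

where $P_E$ is the metric projection and $\tau>0$. Popov proved convergence in finite dimensions for $\tau<1/(3L)$. Wang and Xu enlarged this range.

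**Theorem 1.1** ([15, Theorems 3.4 and 4.5]). *If $f$ is convex-concave and $L$-smooth, $E^*\neq\emptyset$, and $0<\tau<(\sqrt2-1)/L$, then $\{z_n\}$ converges weakly to a saddle point of $f$.*

They ask for the best possible range, and in particular whether $(0,2/L)$ is admissible. They also ask whether a larger stepsize can be obtained from $\frac1L$-inverse strong monotonicity ($\frac1L$-ISM, or cocoercivity):

$$\langle g(z)-g(z'),z-z'\rangle\ge\tfrac1L\|g(z)-g(z')\|^2\quad(z,z'\in E).\tag{1.4}$$

In [15], (1.4) is treated as a consequence of smoothness, but it fails for $f(x,y)=xy$. We assume it only in Theorem 4.2.

### 1.2. Other known stepsize ranges

With constraints, the largest range we know of in the literature is $\tau<1/(2L)$; see [3, 5, 6]. For the related forward-reflected-backward method [8] on monotone inclusions, $1/(2L)$ is sharp [14].

More is known when $E=H$, where (1.3) reduces to the reflected gradient method. The threshold is then $1/(\sqrt3L)$ for bilinear games [4] and for affine monotone operators [13]. The latter paper leaves the projected case of its method open. The threshold $2/(3L)$ was obtained in [1] for unconstrained problems that are strongly monotone and cocoercive. The preprint [10], which we cite from memory, reaches $1/(\sqrt3L)$ for nonlinear $g$ when $E=H$, and describes $1/(2L)$ as tight under constraints. Theorem 3.4 below shows that $1/(2L)$ is not the limit for (1.3) under (A).

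Our purpose is to treat arbitrary constraint sets. Under (A), we prove that (1.3) converges weakly in each of the following cases.

| Additional hypothesis | Range of $\tau L$ | Best possible? | Result |
|---|---|---|---|
| none | $(0,\sqrt{7/24})$ | not known | Theorem 3.4 |
| $g(z)=Az+q$, with $A$ linear and monotone on $H$ and $\lVert A\rVert\le L$ | $(0,1/\sqrt3)$ | yes | Theorem 4.1 |
| (1.4) | $(0,2/3)$ | yes | Theorem 4.2 |

The first two proofs compare each iterate with iterates several steps away, in both directions, and sum the resulting inequalities by Plancherel's identity. This technique comes from control theory. The weights are of Zames–Falb type [16], and the continuation argument follows the idea of Megretski and Rantzer [9]. Such methods were applied to optimization in [7] and to optimistic gradient methods in [1, 17]. What we add is a choice of weights coupling the two projections in (1.3), together with a damping argument that needs no strong monotonicity.

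## 2. Preliminaries

We use three standard facts (see [2, 11]).

**Lemma 2.1.** *Assume* (A).

(a) *If $s_n\ge0$, $\sigma_n\ge0$, $s_{n+1}\le s_n+\sigma_n$ and $\sum\sigma_n<\infty$, then $\{s_n\}$ converges.*

(b) (Minty) *If $\hat z\in E$ and $\langle g(z),z-\hat z\rangle\ge0$ for all $z\in E$, then $\hat z\in E^*$.*

(c) (Opial) *If $\|z_n-z^*\|$ converges for every $z^*\in E^*$ and all weak cluster points of $\{z_n\}$ lie in $E^*$, then $\{z_n\}$ converges weakly to a point of $E^*$.*

Fix $z^*\in E^*$ and translate so that $z^*=0$. Put

$$\ell=\tau L,\qquad F=\tau(g-g(0)),\qquad F_n=F(w_n).$$

Then $F$ is monotone and $\ell$-Lipschitz, and $F(0)=0$. For $\varepsilon\ge0$ define

$$\varphi_\varepsilon(z)=\tau\langle g(0),z\rangle+\tfrac\varepsilon2\|z\|^2\quad(z\in E),\qquad\varphi_\varepsilon(z)=+\infty\quad(z\notin E).$$

By (1.2), $\varphi_\varepsilon(z)\ge\frac\varepsilon2\|z\|^2$, and $\varphi_\varepsilon(0)=0$. The proximal map of $\varphi_\varepsilon$ is

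$$J_\varepsilon\xi=P_E\Big(\frac{\xi-\tau g(0)}{1+\varepsilon}\Big).$$

It fixes $0$ and is $(1+\varepsilon)^{-1}$-Lipschitz. If $p=J_\varepsilon\xi$, then $p=J_{\varepsilon'}(\xi+(\varepsilon'-\varepsilon)p)$. Hence

$$\|J_\varepsilon\xi-J_{\varepsilon'}\xi\|\le|\varepsilon-\varepsilon'|\,\|\xi\|.\tag{2.1}$$

We shall use the damped iteration

$$z_{n+1}=J_\varepsilon(z_n-F_n),\qquad w_{n+1}=J_\varepsilon(z_{n+1}-F_n),\tag{2.2}$$

which is (1.3) when $\varepsilon=0$. Along it, for $n\ge1$, the vectors

$$a_n=z_{n-1}-F_{n-1}-z_n,\qquad b_n=z_n-F_{n-1}-w_n\tag{2.3}$$

satisfy $a_n\in\partial\varphi_\varepsilon(z_n)$ and $b_n\in\partial\varphi_\varepsilon(w_n)$.

Write $u_n=w_n-z_n$ and $v_n=z_{n+1}-w_n$. Nonexpansiveness of $J_\varepsilon$ gives

$$\|v_n\|\le\|F_n-F_{n-1}\|\le\ell\|w_n-w_{n-1}\|\quad(n\ge1).\tag{2.4}$$

For $\varepsilon=0$, the subgradient inequalities $\langle a_{n+1},z_{n+1}\rangle\ge\varphi_0(z_{n+1})$ and $\langle b_n,w_n-z_{n+1}\rangle\ge\varphi_0(w_n)-\varphi_0(z_{n+1})$ read

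$$\|z_n\|^2-\|z_{n+1}\|^2-\|u_n+v_n\|^2-2\langle F_n,w_n+v_n\rangle\ge2\varphi_0(z_{n+1}),\tag{2.5}$$

$$\langle u_n+F_{n-1},v_n\rangle\ge\varphi_0(w_n)-\varphi_0(z_{n+1}).\tag{2.6}$$

**Lemma 2.2.** *Assume* (A). *If the iterates of* (1.3) *satisfy $\sum\|w_n-w_{n-1}\|^2<\infty$, then $\{z_n\}$ and $\{w_n\}$ converge weakly to the same point of $E^*$.*

*Proof.* Add twice (2.6) to (2.5). Using $\varphi_0\ge0$, $\langle F_n,w_n\rangle\ge0$ and (2.4), we get

$$\|z_{n+1}\|^2\le\|z_n\|^2+2\langle F_{n-1}-F_n,v_n\rangle\le\|z_n\|^2+2\ell^2\|w_n-w_{n-1}\|^2.$$

The solution placed at the origin was arbitrary, so $\|z_n-z^*\|$ converges for every $z^*\in E^*$. By (2.4), $z_{n+1}-w_n\to0$. Hence $z_{n+1}-z_n\to0$ and $z_n-w_n\to0$.

For $z\in E$, the projection inequality gives $\langle z_{n+1}-z_n+\tau g(w_n),z-z_{n+1}\rangle\ge0$. All the sequences involved are bounded, so monotonicity yields

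$$\liminf_n\,\langle g(z),z-w_n\rangle\ge\liminf_n\,\langle g(w_n),z-w_n\rangle\ge0.$$

Parts (b) and (c) of Lemma 2.1 finish the proof. ∎

## 3. Stepsize Choice for Popov's Extragradient Algorithm

### 3.1. Upper limits for the stepsize

The following examples are known (see [1, 4, 13]). In both, $E=\mathbb R^2=\mathbb C$ and $E^*=\{0\}$.

**Example 3.1.** Let $f(x,y)=Lxy$, so that $g(z)=-iLz$. If $\lambda^2-(1+2i\ell)\lambda+i\ell=0$, then $z_n=\lambda^n$ and $w_n=(2-\lambda^{-1})\lambda^n$ solve (1.3). For $\ell\ge1/\sqrt3$, the root

$$\lambda=\tfrac12+i\Big(\ell+\sqrt{\ell^2-\tfrac14}\Big)$$

has $|\lambda|\ge1$, and the iterates do not converge.

**Example 3.2.** Let $f(x,y)=\frac L2(x^2-y^2)$, so that $g(z)=Lz$ satisfies (1.4). The same formulas solve (1.3) when $\lambda^2-(1-2\ell)\lambda-\ell=0$. At $\lambda=-1$ this polynomial equals $2-3\ell$. Thus for $\ell\ge2/3$ it has a root $\lambda\le-1$, and the iterates do not converge.

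### 3.2. A convergence criterion

A *system of weights* consists of numbers $c>0$, $\alpha\ge0$ and $\beta_k,\gamma_k,\nu_k\ge0$ $(k\in\mathbb Z)$ such that

$$\sum_k\beta_k=c+\alpha,\qquad\sum_k|k|(\beta_k+\gamma_k+\nu_k)<\infty.$$

Let $\{z_n\}_{n\in\mathbb Z}$ and $\{w_n\}_{n\in\mathbb Z}$ be any square-summable sequences in $E$. Define $F_n=F(w_n)$, define $a_n,b_n$ by (2.3), and put

$$U_n=cz_n+\alpha(z_n-w_{n-1})+\sum_k\gamma_k(z_n-z_{n+k}),$$

$$V_n=\sum_k\beta_k(w_n-z_{n+k})+\sum_k\nu_k(w_n-w_{n+k}),$$

$$\mathcal P=-\sum_{n\in\mathbb Z}\big(\langle a_n,U_n\rangle+\langle b_n,V_n\rangle\big),\qquad\delta=\Big(\sum_{n\in\mathbb Z}\|w_n-w_{n-1}\|^2\Big)^{1/2}.$$

**Proposition 3.3.** *Assume* (A). *Suppose there are a system of weights and $\eta>0$ such that $\mathcal P\ge\eta\delta^2$ for all such pairs of sequences. Then, from every starting point, the iterates of* (1.3) *converge weakly to a point of $E^*$.*

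*Proof.* For a trajectory of (2.2), write $r_n=(\|z_n\|^2+\|w_n\|^2)^{1/2}$ and $r=r_0$. The letter $K$ denotes constants depending only on $\ell$, $\eta$ and the weights. In particular, $K$ does not depend on $\varepsilon$.

*Step 1: an estimate for square-summable trajectories.* Let $\varepsilon>0$ and suppose $\sum r_n^2<\infty$. Redefine $z_n=w_n=0$ for all $n\le0$, and form $a_n,b_n,U_n,V_n$ from these two-sided sequences.

For $n\ne1$, the vectors $a_n$ and $b_n$ are subgradients of $\varphi_\varepsilon$ at $z_n$ and $w_n$. For $n=1$, they are within $Kr$ of such subgradients. Denote the exact subgradients by $a_n',b_n'$.

The sums $\Phi_z=\sum\varphi_\varepsilon(z_n)$ and $\Phi_w=\sum\varphi_\varepsilon(w_n)$ are finite, because $0\le\varphi_\varepsilon(z_n)\le\langle a_n',z_n\rangle$ and $0\le\varphi_\varepsilon(w_n)\le\langle b_n',w_n\rangle$. Apply the subgradient inequality to each term of $U_n$ and $V_n$, and sum over $n$. The function values weighted by $\gamma_k$ and $\nu_k$ cancel, leaving

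$$\sum_n\big(\langle a_n',U_n\rangle+\langle b_n',V_n\rangle\big)\ge c\Phi_z+\alpha(\Phi_z-\Phi_w)+(c+\alpha)(\Phi_w-\Phi_z)=c\Phi_w.$$

Therefore $\mathcal P+c\Phi_w\le Kr(\|U_1\|+\|V_1\|)$.

We have $r_1,r_2\le Kr$ and $\|w_n\|\le n\delta$ for $n\ge1$, and (2.4) still holds for $n\ge2$. Thus $r_n\le Kn(r+\delta)$ for $n\ge1$, and so $\|U_1\|+\|V_1\|\le K(r+\delta)$. The hypothesis now gives

$$\eta\delta^2+\frac{c\varepsilon}2\sum_{n\ge1}\|w_n\|^2\le Kr(r+\delta).$$

It follows that $\delta\le Kr$. Using (2.4) once more to bound the $z_n$, we obtain for the original trajectory

$$\sum_{n\ge2}\|w_n-w_{n-1}\|^2\le Kr^2,\qquad\sum_{n\ge0}r_n^2\le K_\varepsilon r^2,\quad K_\varepsilon:=K(1+\varepsilon^{-1}).\tag{3.1}$$

*Step 2: every damped trajectory is square-summable.* Let $T_\varepsilon$ be the map of $E\times E$ given by one step of (2.2). It fixes $0$ and is Lipschitz uniformly in $\varepsilon$. By (2.1) and induction, for each $j$ there is a constant $L_j$ such that

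$$\|T_\varepsilon^j\xi-T_{\varepsilon'}^j\xi\|\le L_j|\varepsilon-\varepsilon'|\,\|\xi\|\quad(\xi\in E\times E,\ \varepsilon,\varepsilon'\ge0).\tag{3.2}$$

Let $\Omega$ be the set of $\varepsilon>0$ for which all trajectories are square-summable. It contains all large $\varepsilon$, since then $\|T_\varepsilon\xi\|\le\frac12\|\xi\|$. It is closed in $(0,\infty)$, because (3.2) lets us pass to the limit in the partial sums of the second series in (3.1).

To see that $\Omega$ is open, let $\varepsilon\in\Omega$. Applying (3.1) from time $n$ gives $r_j^2\le K_\varepsilon r_n^2$ for $n\le j$. Summing over $0\le n\le j$ gives $(j+1)r_j^2\le K_\varepsilon^2r^2$. Hence there is $j$ with $\|T_\varepsilon^j\xi\|\le\frac14\|\xi\|$ for all $\xi$. By (3.2), $\|T_{\varepsilon'}^j\xi\|\le\frac12\|\xi\|$ for all $\xi$ when $\varepsilon'$ is near $\varepsilon$. Such $\varepsilon'$ belong to $\Omega$.

By connectedness, $\Omega=(0,\infty)$.

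*Step 3: removal of the damping.* The first bound in (3.1) now holds for every $\varepsilon>0$, with the same $K$. By (3.2), it holds for $\varepsilon=0$ as well. Lemma 2.2 applies. ∎

We check the hypothesis of Proposition 3.3 by Fourier series. In the complexification of $H$, let $\langle\cdot,\cdot\rangle$ denote the real part of the inner product. Put

$$\omega=e^{i\theta},\qquad t=|1-\omega|^2=2-2\cos\theta\in[0,4],$$

$$X=\sum_nz_{n+1}\omega^{-n},\qquad Y=\sum_nw_n\omega^{-n},\qquad G=\sum_nF_n\omega^{-n},$$

$$M=c+\alpha+\sum_k\gamma_k(1-\omega^k),\qquad N=c+\alpha+\sum_k\nu_k(1-\omega^k),\qquad B=\sum_k\beta_k\omega^{k-1}.$$

The sequences $\{-a_{n+1}\}$ and $\{U_{n+1}\}$ have transforms $(1-\bar\omega)X+G$ and $MX-\alpha Y$. The sequences $\{-b_n\}$ and $\{V_n\}$ have transforms $Y-\bar\omega X+\bar\omega G$ and $NY-BX$.

Write $\int$ for the mean over $\theta\in[0,2\pi]$. Plancherel's identity gives $\delta^2=\int t\|Y\|^2$ and $\mathcal P=\int P$, where

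$$P=h\|X\|^2-\langle X,\kappa_1Y-\kappa_2G\rangle+(\operatorname{Re}N)\|Y\|^2+\langle G,\kappa_3Y\rangle,\tag{3.3}$$

$$h=\operatorname{Re}\big((1-\omega)M+\omega B\big),\quad\kappa_1=\alpha(1-\omega)+\omega N+\bar B,\quad\kappa_2=\bar M-\bar\omega\bar B,\quad\kappa_3=\omega N-\alpha.$$

In the expansions below we use $\cos\theta=1-\frac t2$ and

$$\cos2\theta=1-2t+\tfrac{t^2}2,\quad\cos3\theta=1-\tfrac92t+3t^2-\tfrac{t^3}2,\quad\cos4\theta=1-8t+10t^2-4t^3+\tfrac{t^4}2.$$

### 3.3. Relaxation of the stepsize to $0.54/L$

**Theorem 3.4.** *Assume* (A); *for example, let $f$ be convex-concave and $L$-smooth with a saddle point. If*

$$0<\tau<\frac{\sqrt{7/24}}{L},$$

*and in particular if $0<\tau\le0.54/L$, then the sequences $\{z_n\}$ and $\{w_n\}$ generated by* (1.3) *converge weakly to the same point of $E^*$.*

*Proof.* Take

$$c=17,\quad\alpha=19,\quad\beta_1=36,\quad\nu_1=6,\quad\nu_{-1}=3,$$

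$$\gamma_{-1}=10,\quad\gamma_1=1,\quad\gamma_k=2^{2-k}\ \ (k\ge2),$$

and let all other weights be zero. Then

$$M=53+\omega-10\bar\omega-\frac8{2-\omega},\qquad N=45-6\omega-3\bar\omega,\qquad B=36.$$

Define $s=(31-4t)/(1+4t)$ and

$$Q=P-(17+ts)\langle G,Y\rangle-t\big(7\|Y\|^2-24\|G\|^2\big).\tag{3.4}$$

*Step 1: the subtracted terms.* Let $\vartheta=(9-\sqrt{17})/8$. The Poisson kernel expansion of $1/(1+4t)=1/(9-8\cos\theta)$ gives

$$ts=\frac{32t}{1+4t}-t=\frac8{\sqrt{17}}\sum_{k\ge1}\vartheta^k|1-\omega^k|^2-|1-\omega|^2.$$

Since $8\vartheta>\sqrt{17}$, this is a summable nonnegative combination of the functions $|1-\omega^k|^2$. Monotonicity of $F$ gives

$$\int\langle G,Y\rangle=\sum_n\langle F_n,w_n\rangle\ge0,\qquad\int|1-\omega^k|^2\langle G,Y\rangle=\sum_n\langle F_{n+k}-F_n,w_{n+k}-w_n\rangle\ge0.$$

Lipschitz continuity gives $\int t\|G\|^2\le\ell^2\delta^2$. Consequently

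$$\mathcal P\ge\int Q+(7-24\ell^2)\delta^2.$$

As $24\ell^2<7$, it remains by Proposition 3.3 to show that $Q\ge0$ for $0<\theta<2\pi$.

*Step 2: the determinant of $Q$.* Put $d=36-\frac52t$ and $\kappa=\kappa_3-17-ts$. Then

$$Q=h\|X\|^2+d\|Y\|^2+24t\|G\|^2-\langle X,\kappa_1Y\rangle+\langle X,\kappa_2G\rangle+\langle G,\kappa Y\rangle,$$

where

$$\kappa_1=52+26\omega-6\omega^2,\qquad\kappa=-39+45\omega-6\omega^2-ts,$$

$$(1+2t)\kappa_2=20\omega^2-148\omega+339-281\bar\omega+70\bar\omega^2.$$

The determinant $\Delta$ of the associated Hermitian $3\times3$ matrix satisfies

$$4\Delta=96t\,hd-h|\kappa|^2-d|\kappa_2|^2-24t|\kappa_1|^2-\operatorname{Re}(\bar\kappa_1\kappa_2\kappa).$$

Its ingredients are

$$\begin{aligned}
(1+2t)h&=36+75t+\tfrac{59}2t^2-t^3,\\
|\kappa_1|^2&=5184+52t-312t^2,\\
(1+2t)|\kappa_2|^2&=t(1089+2040t+700t^2),\\
|\kappa|^2&=t\big(1089+234t+(21t+6t^2)s+ts^2\big),\\
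(1+2t)\operatorname{Re}(\bar\kappa_1\kappa_2\kappa)&=-t(78408+127359t+7671t^2-5070t^3)\\
&\quad-t^2s(2946+3988t-73t^2-210t^3).
\end{aligned}$$

Collecting powers of $s$, we find

$$\begin{aligned}
\frac{8(1+2t)\Delta}{t^2}={}&-65955+53679t-9388t^2+948t^3\\
&+(4380+4394t-2285t^2-732t^3+12t^4)s\\
&-(72+150t+59t^2-2t^3)s^2.
\end{aligned}$$

After substituting for $s$, the right side becomes $\Pi(t)/(1+4t)^2$, where

$$\Pi(t)=633+61559t-269522t^2+431666t^3-194972t^4+28352t^5-192t^6.$$

*Step 3: positivity.* The identity

$$\Pi(t)=t(166t^2-588t+230)^2+633+8659t+958t^2+9562t^3+244t^4+t^5(796-192t)$$

shows that $\Pi>0$ on $[0,4]$. Hence $\Delta>0$ for $0<\theta<2\pi$.

At $\theta=\pi$ we have $h=248/3$, $d=26$ and $\kappa_1=20$. The leading principal minors $h$, $hd-|\kappa_1|^2/4$ and $\Delta$ are positive, so the matrix is positive definite there. Its eigenvalues are continuous in $\theta$ and never vanish on $(0,2\pi)$. It is therefore positive definite on that whole interval, and $Q\ge0$. ∎

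## 4. Exact Stepsize Ranges

### 4.1. Quadratic objectives

Consider

$$f(x,y)=\tfrac12\langle S_1x,x\rangle+\langle Rx,y\rangle-\tfrac12\langle S_2y,y\rangle+\langle q_1,x\rangle-\langle q_2,y\rangle,$$

where $R,S_1,S_2$ are bounded linear operators and $S_1,S_2$ are self-adjoint and positive semidefinite. Then $g(z)=Az+q$ with

$$A=\begin{pmatrix}S_1&R^*\\-R&S_2\end{pmatrix}.$$

The operator $A$ is monotone, and $\|A\|$ is the norm of the Hessian of $f$. This class contains matrix games and the Lagrangians of linear and convex quadratic programs. The next theorem shows that constraints do not reduce its stepsize range.

**Theorem 4.1.** *Assume* (A), *with $g(z)=Az+q$, where $A:H\to H$ is linear and monotone and $\|A\|\le L$. If*

$$0<\tau<\frac1{\sqrt3\,L},$$

*then the sequences $\{z_n\}$ and $\{w_n\}$ generated by* (1.3) *converge weakly to the same point of $E^*$. For every $\tau\ge1/(\sqrt3L)$, convergence fails for some bilinear problem in this class and some starting point.*

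*Proof.* The last assertion is Example 3.1. For the first, note that $G=\tau AY$. Thus, at almost every frequency,

$$\langle G,Y\rangle\ge0,\qquad\|G\|\le\ell\|Y\|.\tag{4.1}$$

Take

$$c=3,\quad\alpha=5,\quad\beta_1=6,\quad\beta_2=2,\quad\gamma_{-1}=5,\quad\gamma_3=1,$$

and let all other weights be zero. Then $M=14-5\bar\omega-\omega^3$, $N=8$ and $B=6+2\omega$. Hence

$$\kappa_1=11+3\omega+2\bar\omega,\qquad\kappa_2=14-5\omega-6\bar\omega-2\bar\omega^2-\bar\omega^3,\qquad\kappa_3=8\omega-5,$$

$$h=8-t+\tfrac12t^2(16-7t+t^2)\ge4.$$

*Step 1: elimination of $X$.* Minimizing (3.3) over $X$ gives

$$4hP\ge p_0\|Y\|^2-p_2\|G\|^2+\langle G,p_1Y\rangle,\tag{4.2}$$

where $p_0=32h-|\kappa_1|^2$, $p_2=|\kappa_2|^2$ and $p_1=4h\kappa_3+2\kappa_1\bar\kappa_2$. We have

$$|\kappa_1|^2=256-79t+6t^2,\qquad\kappa_1\bar\kappa_2=-3\omega^4-17\omega^3-42\omega^2-28\omega+127-27\bar\omega-10\bar\omega^2.$$

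Expansion gives

$$\begin{aligned}
p_0&=t(47+250t-112t^2+16t^3),\\
p_2&=t(64+84t-36t^2+5t^3),\\
\operatorname{Re}p_1&=96+324t-102t^2-129t^3+59t^4-8t^5,\\
\operatorname{Im}p_1&=2t\sin\theta\,(114+93t-53t^2+8t^3).
\end{aligned}$$

Since $250-112t+16t^2>0$, we have $p_0\ge47t$.

*Step 2: a scalar inequality.* Define

$$\begin{aligned}
\rho_1&=77+666t-300t^2+43t^3,\\
\rho_2&=114+93t-53t^2+8t^3,\\
\rho_3&=-43+160t-61t^2+8t^3,\\
\mu&=12+(4-t)(21+97t-52t^2+10t^3).
\end{aligned}$$

The quadratics $666-300t+43t^2$ and $97-52t+10t^2$ have negative discriminants. Hence $\rho_1>0$ and $\mu>0$ on $[0,4]$. Moreover,

$$3p_0-p_2=t\rho_1,\qquad\operatorname{Re}p_1-\mu=-t(t-1)\rho_3,\qquad(\operatorname{Im}p_1)^2=t^3(4-t)\rho_2^2.$$

It follows that

$$\begin{aligned}
(3p_0-p_2)^2-3|p_1-\mu|^2&=t^2\big(\rho_1^2-3t(4-t)\rho_2^2-3(t-1)^2\rho_3^2\big)\\
&=t^2(t-1)^2\big(25t^4-178t^3+369t^2-250t+382\big).
\end{aligned}$$

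The last factor equals

$$(5t^2-18t+3)^2+2t^3+(15t^2-142t+373).$$

It is positive for $t\ge0$, because $142^2<60\cdot373$. We conclude that

$$|p_1-\mu|\le\frac{3p_0-p_2}{\sqrt3}.\tag{4.3}$$

*Step 3: conclusion.* By (4.1) and $\mu>0$,

$$\langle G,p_1Y\rangle\ge\langle G,(p_1-\mu)Y\rangle\ge-\ell|p_1-\mu|\,\|Y\|^2.$$

Insert this and (4.3) into (4.2). Since $\ell<1/\sqrt3$ and $p_2\ge0$,

$$4hP\ge\Big[(1-\sqrt3\ell)p_0+\ell\Big(\frac1{\sqrt3}-\ell\Big)p_2\Big]\|Y\|^2\ge47(1-\sqrt3\ell)\,t\|Y\|^2.$$

The function $h$ is bounded above, so integration gives $\mathcal P\ge\eta\delta^2$ for some $\eta>0$. Proposition 3.3 completes the proof. ∎

Inequality (4.3) is an equality at $t=1$, that is, at $\theta=\pm\pi/3$. This is the frequency of the orbit of period six that appears in Example 3.1 when $\ell=1/\sqrt3$.

### 4.2. Inverse strongly monotone gradients

Under (1.4), a one-step estimate is enough.

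**Theorem 4.2.** *Assume* (A) *and* (1.4). *If*

$$0<\tau<\frac2{3L},$$

*then the sequences $\{z_n\}$ and $\{w_n\}$ generated by* (1.3) *converge weakly to the same point of $E^*$. For every $\tau\ge2/(3L)$, convergence fails for some problem in this class and some starting point.*

*Proof.* The last assertion is Example 3.2. For the first, add (2.5) and (2.6) with equal weights. The resulting right side, $\varphi_0(z_{n+1})+\varphi_0(w_n)$, is nonnegative. Also

$$\|u_n+v_n\|^2-\langle u_n,v_n\rangle=\|u_n+\tfrac12v_n\|^2+\tfrac34\|v_n\|^2.$$

Therefore

$$\|z_{n+1}\|^2+\|u_n+\tfrac12v_n\|^2+\tfrac34\|v_n\|^2+\langle2F_n-F_{n-1},v_n\rangle+2\langle F_n,w_n\rangle\le\|z_n\|^2.$$

By (1.4), $\langle F_n,w_n\rangle\ge\|F_n\|^2/\ell$. Completing the square gives

$$\tfrac34\|v_n\|^2+\langle2F_n-F_{n-1},v_n\rangle\ge-\tfrac13\|2F_n-F_{n-1}\|^2\ge-2\|F_n\|^2-\|F_{n-1}\|^2.$$

Combining these estimates, we obtain for $n\ge1$

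$$\|z_{n+1}\|^2+\|F_n\|^2+\|u_n+\tfrac12v_n\|^2+\Big(\frac2\ell-3\Big)\|F_n\|^2\le\|z_n\|^2+\|F_{n-1}\|^2.$$

Since $2/\ell>3$, the sequences $\{F_n\}$ and $\{u_n+\frac12v_n\}$ are square-summable. By (2.4), so is $\{v_n\}$, and hence so is $\{u_n\}$. Finally, $w_{n+1}-w_n=v_n+u_{n+1}$, so Lemma 2.2 applies. ∎

**Remark 4.3.** Theorem 4.2 answers both questions in [15, Remark 3.1]. Inverse strong monotonicity does enlarge the admissible range, but it does not enlarge it to $(0,2/L)$.

## 5. Conclusion

For $L$-smooth convex-concave problems with a saddle point and arbitrary closed convex constraints, Popov's algorithm converges weakly whenever $\tau<\sqrt{7/24}/L$. The exact range is $(0,1/(\sqrt3L))$ for quadratic objectives with Hessian norm at most $L$, and $(0,2/(3L))$ for $\frac1L$-inverse strongly monotone gradients.

We have not determined the exact constant for the full nonlinear class. By Theorem 3.4 and Example 3.1, it lies between $\sqrt{7/24}\approx0.5401$ and $1/\sqrt3\approx0.5774$. Theorem 4.1 and the unconstrained result of [10] indicate where to look: an example of nonconvergence below $1/(\sqrt3L)$ would need both constraints and a nonaffine gradient.

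## References

[1] Anagnostides, I.; Panageas, I. Frequency-domain representation of first-order methods: a simple and robust framework of analysis. arXiv:2109.04603.

[2] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[3] Cai, Y.; Oikonomou, A.; Zheng, W. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228.

[4] de Montbrun, É.; Renault, J. Optimistic gradient descent ascent in zero-sum and general-sum bilinear games. arXiv:2208.03085.

[5] Hai, L. T. T.; Trinh, T. Q.; Vuong, P. T. A refined convergence analysis of Popov's projection algorithm. *Optimization* (cited from memory).

[6] Hsieh, Y.-G.; Iutzeler, F.; Malick, J.; Mertikopoulos, P. On the convergence of single-call stochastic extra-gradient methods. *Advances in Neural Information Processing Systems* 32, 2019.

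[7] Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **26** (2016), 57–95.

[8] Malitsky, Y.; Tam, M. K. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.* **30** (2020), 1451–1472.

[9] Megretski, A.; Rantzer, A. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control* **42** (1997), 819–830.

[10] Nguyen, N. H.; Trinh, T. Q.; Vuong, P. T. Popov's algorithm with optimal bounded stepsize for generalized monotone variational inequalities. Preprint, 2026 (cited from memory; not used in any proof).

[11] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[12] Popov, L. D. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes* **28** (1980), no. 5.

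[13] Shehu, Y. A parameter-free adaptive reflected gradient method for monotone variational inequalities. arXiv:2609.18355.

[14] Shehu, Y. The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373.

[15] Wang, J.; Xu, H.-K. Stepsize choice for Korpelevich's and Popov's extragradient algorithms for convex-concave minimax problems. *Carpathian J. Math.* **39** (2023), no. 1, 315–323.

[16] Zames, G.; Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **6** (1968), 89–108.

[17] Zhang, G.; Bao, X.; Lessard, L.; Grosse, R. A unified analysis of first-order methods for smooth games via integral quadratic constraints. arXiv:2009.11359.
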